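# Can sending less be faster? The price of greedy gradient sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sparsification is usually seen as a trade: messages get shorter and iterations become more numerous. Communication-aware Adaptive Tuning (CAT) settles this trade greedily, by maximizing the guaranteed descent per unit of communication in each iteration. We ask whether dropping gradient entries can instead *reduce* the number of iterations at the same step-size, and how much the greedy rule loses by not planning ahead. When each method is judged on its worst starting point, both factors are $\Theta(\log(1/\epsilon))$ at relative accuracy $\epsilon$. On every smooth convex problem and for every cost model, CAT is within this factor of the best plan made with full knowledge of the problem. Conversely, there are strongly convex problems with condition number $\kappa$ where one entry per iteration gives the exact minimizer in $16\kappa$ iterations, while full gradients need order $\kappa\log\kappa$. There are also quadratics where a periodic sequence of sparsity levels converges at a rate that does not depend on $\kappa$.

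## 1 Introduction

When a model is trained over a network, transmitting a gradient can cost more than computing it. A common remedy is to send only the $T$ entries of largest magnitude [2, 3, 4]. The best $T$ depends on both the data and the network. Khirirat, Magnússon, Aytekin and Johansson [1] therefore proposed CAT, which selects $T$ in each iteration to maximize the ratio between guaranteed descent and communication cost. In their experiments, CAT performs as well as the best constant $T$. Later work adapts the compression to critical phases of training [5], proves convergence for other adaptive compressors [6], or minimizes the total compression error of a given sequence of vectors [7]. These results do not compare a rule with the best *run* on the same problem, where each choice changes all later gradients.

The standard analyses also treat dropped entries purely as a loss. The iteration bounds in [1] are those of gradient descent multiplied by a factor of at least one, and CAT sends the whole gradient when extra entries are free. The closest result in the other direction that we know of is due to Richtárik and Takáč [10]. They show that updating one coordinate can take fewer iterations than updating all of them, but their serial method uses longer steps. Acceleration by step-size schedules [11] also relies on long steps. For Markov chains, Peres and Winkler [12] proved that omitting updates cannot speed up a monotone spin system started from an extreme state, and Holroyd [13] gave non-monotone examples where it does. We study the corresponding question for gradient methods and determine how large the effect can be.

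**Contributions:** We prove that on every smooth convex function, CAT communicates at most $O(\log(1/\epsilon))$ times as much as the best plan. The factor is independent of the dimension, the conditioning and the cost model. In particular, no sparsification saves more than this factor in iterations. We then show that the factor is attained by the constant level $T=1$ on a strongly convex function, and deduce that the guarantee for CAT is tight in every cost model. Finally, we give quadratics on which predetermined sparsity levels improve the iteration complexity from $\Theta(\kappa\log(1/\epsilon))$ to $O(\kappa+\log(1/\epsilon))$. All proofs are in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $P_S$ for the projection onto the coordinates in $S$. For a positive definite $A$, we let $\|x\|_A^2=x^\top Ax$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it remains convex after subtracting $\mu\|x\|^2/2$, and then $\kappa=L/\mu$.

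## 2 Background

We minimize a convex, $L$-smooth function $F:\mathbb R^d\to\mathbb R$ with minimum value $F^\star$. One worker evaluates gradients and sends them to a master.

### 2.1 Gradient Sparsification and CAT

Let $Q_T$ keep the $T$ entries of largest magnitude, with ties broken arbitrarily. The sparsified gradient method is
$$x^{i+1}=x^i-\frac1L Q_{T^i}(\nabla F(x^i)).\tag{1}$$
Sending $T$ entries costs $C(T)$, where $C$ is positive and non-decreasing. Examples from [1] are the affine model $C(T)=c_1T+c_0$ and the packet model $C(T)=c_1\lceil T/\tau_{\max}\rceil+c_0$. CAT chooses a level $T^i$ that attains, at $x=x^i$, the maximum in
$$E(x)=\max_{1\le T\le d}\ \frac{\|Q_T(\nabla F(x))\|^2}{2L\,C(T)}.$$

The rule rests on the descent lemma. For any index set $S$, smoothness gives
$$F(x)-F(x-s)\ge\frac L2\|s\|^2\qquad\text{when } s=\frac1LP_S\nabla F(x).\tag{2}$$
A CAT step therefore lowers $F$ by at least $E(x^i)C(T^i)$. If $C\equiv1$, then the cost counts iterations and CAT is gradient descent.

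### 2.2 Communication Cost of a Whole Run

A *plan* is a finite sequence of non-empty index sets $S^i$. It generates the iterates $x^{i+1}=x^i-P_{S^i}\nabla F(x^i)/L$ and costs $\sum_iC(|S^i|)$. A plan need not keep the largest entries.

For a rule $\pi$, let $B_\pi(\Delta,\epsilon)$ be the supremum, over all $x^0$ with $F(x^0)-F^\star\le\Delta$, of the cost that $\pi$ spends to reach $F(x)-F^\star\le\epsilon\Delta$. We write $B_{\rm CAT}$ for CAT and $B_T$ for the constant level $T$. We define $B_\star$ in the same way, using the cheapest plan from each $x^0$. This plan may depend on $F$, $x^0$ and $\epsilon$.

The function is fixed in these definitions, and only the starting point is worst-case. To see why we take the worst start, consider
$$F(x)=\tfrac14(x_1+x_2)^2+\tfrac\mu4(x_1-x_2)^2$$
with small $\mu$. In the non-negative quadrant, a step with $T=1$ at least halves the larger coordinate and stays in the quadrant. Gradient descent only multiplies $x_1-x_2$ by $1-\mu$. This advantage comes from a lucky start: from $(1,-1)$, every plan needs order $1/\mu$ iterations to halve $F$, by Lemma 1 below. We are interested in advantages that survive an arbitrary initialization.

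### 2.3 Key Idea: Paying for a Slow Region Once

Reaching accuracy $\epsilon$ means halving the error $\log_2(1/\epsilon)$ times. We show that no plan makes fast progress from a point where CAT's efficiency $E$ is low. Every plan must therefore pay for one slow halving. However, the greedy rule can be led from one slow region into the next and pay for all of them, while a method that drops the right entries pays only once. Table 1 summarizes the consequences for iteration counts.

**Table 1:** Iterations needed from the worst starting point, with step-size $1/L$.

| Problem | Sparsified gradients | Full gradients |
|---|---|---|
| Any convex $F$ (Theorem 1) | $B_\star$ for accuracy $\epsilon$ | $\le(4\ln(1/\epsilon)+8)B_\star$ for accuracy $2\epsilon$ |
| A strongly convex $F$, $\kappa^{-2}\le\epsilon<1/64$ (Theorem 2) | $\le16\kappa$ with $T=1$ | $\Theta(\kappa\log(1/\epsilon))$ |
| A quadratic $F$, $\epsilon\le1/2$ (Theorem 3) | $O(\kappa+\log(1/\epsilon))$ with periodic $T^i$ | $\Theta(\kappa\log(1/\epsilon))$ |

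## 3 Dynamic Sparsification: A Logarithmic Guarantee

The descent lemma bounds the progress of one CAT step from below. The next lemma shows that the same quantity bounds the progress of every plan from above.

**Lemma 1.** *If a plan of cost $B$ leads from $x$ to $x'$, then*
$$F(x)-F(x')\le4E(x)B.$$

Only the gradient at the initial point enters this bound. Later gradients may be much more compressible, but the average descent per unit cost never exceeds $4E(x)$. The proof combines (2) with the dual-norm estimate used for steepest descent and matching pursuit [8, 9].

Lemma 1 allows us to argue as in the analysis of greedy set cover [14] and greedy sparse approximation [15].

**Theorem 1.** *For every convex $L$-smooth $F$, every cost $C$, every $\Delta>0$ and every $\epsilon\in(0,1/2)$,*
$$B_{\rm CAT}(\Delta,2\epsilon)\le\big(4\ln(1/\epsilon)+8\big)\,B_\star(\Delta,\epsilon).$$

The data-dependent bounds in [1] involve the fraction of gradient energy retained along the run and, in the convex case, a bound on the iterates. Theorem 1 needs neither. It says that at any fixed accuracy, CAT is optimal up to a constant on each individual problem.

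The argument extends to sparsification with quantization, as we note in Appendix B. We next show that the logarithm cannot be removed.

## 4 Constant Sparsification: One Entry Can Beat the Full Gradient

Fix integers $m\ge3$ and $n\ge8^m$. Let $d=m+1$ and number the coordinates $0,\dots,m$. Set
$$q=\frac18,\qquad \nu=2^{1/n}-1,\qquad b=\frac{12}7\sum_{k=1}^mq^ke_k,\qquad p_k=q^k(e_0+e_k)\quad(1\le k\le m).$$
Let $\Sigma$ be the simplex with vertices $0,p_1,\dots,p_m$, that is,
$$\Sigma=\Big\{y:\ y_1,\dots,y_m\ge0,\ \ \sum_{k=1}^mq^{-k}y_k\le1,\ \ y_0=\sum_{k=1}^my_k\Big\}.$$
Our objective is the Moreau envelope
$$F(x)=\min_{y\in\Sigma}\Big\{\frac\nu2\|y\|^2+\nu\langle b,y\rangle+\frac12\|x-y\|^2\Big\},\tag{3}$$
and $y(x)$ denotes the minimizing point.

**Lemma 2.** *The function (3) is $1$-smooth and strongly convex with $\mu=1-2^{-1/n}$, so $n\le\kappa\le2n$. Its minimum is $F(0)=0$. With $y=y(x)$, its gradient is $g=x-y$, and for every $k\ge1$,*
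$$y_k>0\quad\Longrightarrow\quad g_0+g_k\ge q^k/n.\tag{4}$$

By (4), an entry that pushes a coordinate away from zero is never the largest entry. The method with $T=1$ thus moves every coordinate monotonically towards the minimizer. The full gradient behaves differently.

**Lemma 3.** *Let $1\le j\le m-1$. Gradient descent with step-size $1$ moves from $p_j$ to $p_{j+1}$ in exactly $n$ iterations. In each of them, the gradient is a positive multiple of $7e_0+8e_j-e_{j+1}$. Moreover, $q^{-2j}F(p_j)$ does not depend on $j$.*

The smallest of the three entries carries $1/114$ of the gradient energy. Sending it slightly improves the guaranteed descent, but it also raises coordinate $j+1$. Removing that coordinate takes another $n$ iterations, during which the same thing happens again.

**Theorem 2.** *Consider iteration (1) on the function (3).*

1. ***One entry:** With $T^i=1$, the minimizer is reached exactly within $16n$ iterations from every $x^0\in\mathbb R^d$.*
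2. ***Three or more entries:** With any levels $T^i\ge3$ and $x^0=p_1$, we have $F(x^{nl})=64^{-l}F(x^0)$ for $l=0,\dots,m-2$.*

For $n=8^m$, full gradients need order $\kappa\log\kappa$ iterations and single entries need at most $16\kappa$, in dimension $O(\log\kappa)$. In any packet model with room for three entries per packet, CAT follows the slow trajectory. Together with an elementary example for the remaining cost models, this shows that Theorem 1 is tight, even against constant levels.

**Corollary 1.** *For every non-decreasing $C:\{1,2,\dots\}\to(0,\infty)$ there is $c_C>0$ with the following property. For every sufficiently small $\epsilon$, there are a smooth convex $F$, a value $\Delta$ and a constant level $T$ such that $0<B_T(\Delta,\epsilon)<\infty$ and*
$$B_{\rm CAT}(\Delta,2\epsilon)\ge c_C\ln(1/\epsilon)\,B_T(\Delta,\epsilon).$$

## 5 Periodic Sparsification: Quadratics and High Accuracy

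The gain in Theorem 2 comes from varying curvature and is only of order $\log\kappa$. We now ask whether quadratics allow a gain, and whether it can persist as $\epsilon\to0$. For one familiar class, a standard monotonicity argument in the spirit of [12] rules this out.

**Proposition 1.** *Let $F(x)=\frac12x^\top Ax$, where $A$ is positive definite with extreme eigenvalues $\mu,L$ and non-positive off-diagonal entries. There is $x^0\ne0$ from which every plan satisfies $F(x^k)\ge(1-1/\kappa)^{2k}F(x^0)$.*

Gradient descent attains this rate from every start, so it is optimal on such problems. Without the sign condition, the situation changes completely.

Given a large $\kappa$, set
$$\mu=1/\kappa,\qquad\delta=\sqrt{\mu/991},\qquad N=\lceil400/\delta^2\rceil,\qquad d=2N+1.$$
Split the coordinates into $\{1\}$ and two blocks $J_1,J_2$ of size $N$. We write $(z_0,z_1,z_2)$ for the vector with first entry $z_0$ and with all entries in $J_l$ equal to $z_l/\sqrt N$. This notation preserves inner products. Define
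$$v=(1,3\delta,-\delta),\qquad u=(2\delta,-1,-1),\qquad A=I-(1-\mu)\frac{vv^\top}{\|v\|^2}-\frac12\frac{uu^\top}{\|u\|^2}.\tag{5}$$
Since $u\perp v$, the eigenvalues of $A$ are $\mu$, $1/2$ and $1$. We take $F(x)=\frac12x^\top Ax$ and $L=1$.

Gradient descent never leaves the slow line spanned by $v$. The next lemma shows that sparsification can.

**Lemma 4.** *Let $\kappa$ be sufficiently large and $K=\lceil\kappa\rceil$. There is a list of $O(\kappa)$ levels from $\{1,N+1,d\}$ for which iteration (1), started at $\bar x=(\delta/\mu)v$, ends with $\|x\|_A\le2^{-K}$. In each of its steps with $T<d$, the $T$-th largest gradient magnitude exceeds the next one by at least $4^{-K}$.*

The run first uses single entries to excite the fast mode $u$. One step with $T=N+1$ then reverses the sign of this mode. From there on, single-entry steps use the fast mode to cancel what is left of the slow one, and full steps halve the fast mode. Since full steps bring every starting point close to the slow line, the same list works for all of them.

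**Theorem 3.** *There is an absolute constant $M$ such that the following holds for every sufficiently large $\kappa$. For the quadratic defined by (5), there is a periodic sequence $T^i\in\{1,N+1,d\}$, depending only on $\kappa$, such that iteration (1) satisfies*
$$F(x^k)\le\epsilon F(x^0)\qquad\text{for all }x^0\in\mathbb R^d,\quad\epsilon\in(0,1),\quad k\ge M\big(\kappa+\ln(1/\epsilon)\big).$$
*Gradient descent from $x^0=v$ needs at least $\frac{\kappa-1}2\ln(1/\epsilon)$ iterations.*

Dropping entries thus improves the asymptotic rate by a factor of order $\kappa$, with no momentum and no long steps. The additive term $\kappa$ is unavoidable. Indeed, $E(v)=F(v)/\kappa$ when $C\equiv1$, so by Lemma 1 every plan from $v$ needs at least $(1-\epsilon)\kappa/4$ iterations.

## 6 Conclusions

Maximizing descent per unit of communication is optimal up to a factor $O(\log(1/\epsilon))$ on every smooth convex problem, and this order is tight in every cost model. The loss remains even when extra entries are free, because a sparsified method can need fewer iterations than gradient descent.

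Our examples are constructed and their constants are large. They determine what can be guaranteed, and we make no claim that such gains are typical of training data. It remains open whether a *constant* level can beat gradient descent by an unbounded factor on quadratics, and whether Theorem 1 has an analogue for several workers that choose different entries.

# Appendix

## A Proofs of Lemmas and Propositions

### A.1 Proof of Lemma 1

Let $g=\nabla F(x)$, $s^i=x^i-x^{i+1}$, $C_i=C(|S^i|)$ and $D=F(x)-F(x')$. Summing (2) gives $\sum_i\|s^i\|^2\le2D/L$. Since $s^i$ is supported on $S^i$,
$$\langle g,s^i\rangle\le\|Q_{|S^i|}(g)\|\,\|s^i\|\le\sqrt{2LE(x)C_i}\,\|s^i\|.\tag{6}$$
By convexity and the Cauchy–Schwarz inequality,
$$D\le\sum_i\langle g,s^i\rangle\le\sqrt{2LE(x)B}\,\sqrt{2D/L}=2\sqrt{E(x)BD}.$$
Hence $D\le4E(x)B$. ∎

### A.2 Proof of Lemma 2

By Moreau's theorem [16], the envelope $\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ of a proper closed convex function $\varphi$ is convex and $1$-smooth, with gradient $x-y(x)$. This applies to (3).

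With $\mu=\nu/(1+\nu)=1-2^{-1/n}$, we have
$$\frac\nu2\|y\|^2+\frac12\|x-y\|^2=\frac\mu2\|x\|^2+\frac{1+\nu}2\Big\|y-\frac x{1+\nu}\Big\|^2.$$
So $F(x)-\mu\|x\|^2/2$ is a partial minimum of a jointly convex function, and is convex. Concavity of $1-2^{-s}$ on $[0,1]$ gives $1/(2n)\le\mu\le(\ln2)/n$. All terms in (3) are non-negative on $\Sigma$, and $F(0)=0$.

A point $y\in\Sigma$ equals $y(x)$ if and only if
$$\langle\nu(y+b)-(x-y),\,p-y\rangle\ge0\qquad\text{for all }p\in\Sigma.\tag{7}$$
If $y_k>0$, we can take $p=y-y_k(e_0+e_k)$. This gives
$$g_0+g_k\ge\nu(y_0+y_k+b_k)\ge\frac{\ln2}n\cdot\frac{12}7q^k\ge\frac{q^k}n.\qquad∎$$

### A.3 Proof of Lemma 3

Let $x(t)=p_j+t(p_{j+1}-p_j)$ and $t_i=2-2^{1-i/n}$. Then $t_0=0$, $t_n=1$ and $(1+\nu)t_{i+1}-t_i=2\nu$. We claim that $y(x(t_i))=x(t_{i+1})$ for $0\le i<n$.

For $x=x(t_i)$ and $y=x(t_{i+1})$, the first vector in (7) equals $\nu r$, where $r=2p_{j+1}-p_j+b$. We have $\|p_k\|^2=2q^{2k}$, $\langle p_k,p_l\rangle=q^{k+l}$ for $k\ne l$, and $\langle b,p_k\rangle=\frac{12}7q^{2k}$. Therefore
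$$q^{-2j}\langle r,p_k\rangle=\begin{cases}2q-2+\frac{12}7=-\frac1{28},&k=j,\\[2pt]4q^2-q+\frac{12}7q^2=-\frac1{28},&k=j+1,\\[2pt]\rho\big(\frac{12}7\rho-\frac34\big)\ \text{ with }\rho=q^{k-j},&\text{otherwise.}\end{cases}$$
In the last case, either $\rho\ge8$ and the value is positive, or $\rho\le1/64$ and the value is at least $-3/256>-1/28$. The vertex $0$ gives the value $0$. Thus $\langle r,\cdot\rangle$ is minimized over $\Sigma$ on the edge from $p_j$ to $p_{j+1}$. This proves (7) and the claim.

A gradient step maps $x$ to $y(x)$, so the iterates are the points $x(t_i)$. The gradient at $x(t_i)$ is
$$(t_{i+1}-t_i)(p_j-p_{j+1})=(t_{i+1}-t_i)\,q^{j+1}(7e_0+8e_j-e_{j+1}).$$
Finally, at $x=p_j$ and $y=x(t_1)$, each term of (3) is $q^{2j}$ times a number independent of $j$. ∎

### A.4 Proof of Proposition 1

The matrices $I-A/L$ and $I-AP_S/L$ have non-negative entries. By the Perron–Frobenius theorem, $A$ has an entrywise non-negative unit eigenvector $x^0$ for the eigenvalue $\mu$.

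A step maps the gradient $g$ to $(I-AP_S/L)g$, so all gradients along a plan from $x^0$ are non-negative. Hence $x^{i+1}\ge(I-A/L)x^i$ entrywise, and
$$\langle x^0,x^{i+1}\rangle\ge(1-1/\kappa)\langle x^0,x^i\rangle.$$
The result follows from $F(x)\ge\frac\mu2\langle x^0,x\rangle^2$ and $F(x^0)=\mu/2$. ∎

### A.5 Proof of Lemma 4

We construct a plan from three kinds of steps: *single* steps on $\{1\}$, one *half* step on $\{1\}\cup J_1$, and *full* steps. We then check that it always keeps the largest entries. All $o(1)$ terms refer to $\kappa\to\infty$.

**Coordinates.** The three kinds of steps preserve the subspace of vectors $(z_0,z_1,z_2)$. Write the gradient as $g=(\delta\xi,\zeta_1,\zeta_2)$, let $\zeta=(\zeta_1,\zeta_2)$, and set
$$\Phi=\langle v,g\rangle/\delta,\qquad\Psi=\langle u,g\rangle.$$
A step $s=P_Sg$ replaces $g$ by $g-As$, so
$$\Phi^+=\Phi-\mu\langle v,s\rangle/\delta,\qquad\Psi^+=\Psi-\tfrac12\langle u,s\rangle.\tag{8}$$

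By (5), $Ae_1=(a,-\delta w_1,-\delta w_2)$, where
$$a=\frac{\mu+10\delta^2}{1+10\delta^2}-\frac{\delta^2}{1+2\delta^2}=(1000+o(1))\delta^2,\qquad w=\Big(\frac52,-\frac32\Big)+o(1).$$
A single step multiplies $\xi$ by $1-a$. For a sequence of single steps, let $\tau$ be $\delta^2$ times the sum of the values of $\xi$ at which they are taken. Their total effect is
$$\xi\mapsto\xi-\frac a{\delta^2}\tau,\qquad\zeta\mapsto\zeta+\tau w,\qquad\Phi\mapsto\Phi-991\tau,\qquad\Psi\mapsto\Psi-\tau.\tag{9}$$

A full step multiplies $\Phi$ by $1-\mu$, halves $\Psi$, and removes the component orthogonal to $u$ and $v$. Directly after a full step we therefore have
$$g=\frac{\delta\Phi}{1+10\delta^2}\,v+\frac{\Psi}{2+4\delta^2}\,u,\qquad\xi=\frac\Phi{1+10\delta^2}+\frac\Psi{1+2\delta^2}.\tag{10}$$

**Opening.** At $\bar x$ we have $g=\delta v$, so $\xi=1$, $\zeta=o(1)$, $\Phi=1+o(1)$ and $\Psi=0$. Take $\lceil8/a\rceil=O(\kappa)$ single steps. Put $\eta=e^{-8}$ and $\lambda=(1-\eta)/1000$. By (9), up to $o(1)$ terms we arrive at
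$$\xi=\eta,\qquad\zeta=\Big(\frac52\lambda,-\frac32\lambda\Big),\qquad\Phi=\eta+9\lambda,\qquad\Psi=-\lambda.$$
For large $\kappa$, all states so far satisfy $\xi\ge3\cdot10^{-4}$ and $\|\zeta\|_\infty\le3\cdot10^{-3}$.

Next take the half step, for which $s=(\delta\xi,\zeta_1,0)$. By (8), it changes $\Phi$ by $o(1)$ and raises $\Psi$ by $\frac54\lambda+o(1)$. One full step then gives
$$\Phi=\eta+9\lambda+o(1),\qquad\Psi=\lambda/8+o(1).$$
Since $\eta<\lambda$, for large $\kappa$ we have
$$\Psi>0,\qquad0\le\Phi\le80\Psi.\tag{11}$$

**Rounds.** A round starts directly after a full step, with values $\xi_0,\Phi_0,\Psi_0$ satisfying (11). It takes single steps for as long as they leave $\Phi\ge0$, and then one full step.

During the single steps, $\tau\le\Phi_0/991\le0.081\Psi_0$. By (9) and (10),
$$\xi\ge(1-o(1))\Psi_0-\Big(\frac9{991}+o(1)\Big)\Phi_0\ge\frac{\Psi_0}4,\tag{12}$$
$$\|\zeta\|_\infty\le3\delta^2\Phi_0+\frac{\Psi_0}2+\tau\|w\|_\infty\le\Psi_0.\tag{13}$$
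Here the $o(1)$ terms depend only on $\kappa$, and we used $80\cdot9/991<0.73$.

Each single step lowers $\Phi$ by $\mu\xi\ge\mu\Psi_0/4$, so there are at most $4\Phi_0/(\mu\Psi_0)$ of them. When they stop,
$$0\le\Phi<\mu\xi\le\mu\xi_0\le81\mu\Psi_0.$$
After the full step, the new values thus satisfy
$$0.45\Psi_0\le\Psi\le0.5\Psi_0,\qquad0\le\Phi\le180\mu\Psi.\tag{14}$$
In particular, (11) holds again.

We perform $K$ rounds. The first has at most $320\kappa$ single steps, and by (14) each later round has at most $720$. The whole plan therefore has $O(\kappa)$ steps. At its end, (10) and (14) give
$$\|x\|_A^2=g^\top A^{-1}g\le\Phi^2+\Psi^2\le2\Psi^2\le4^{-K}.$$

**The kept entries are the largest.** Before every single or half step, $\|\zeta\|_\infty\le10\xi$. This follows from the bounds in the opening and from (12)–(13). The first entry of $g$ is $\delta\xi$, and every other entry has magnitude at most $10\xi/\sqrt N\le\delta\xi/2$. A single step is thus a step of (1) with $T=1$, with a gap of at least $\delta\xi/2$.

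Before the half step, the magnitudes in $J_1$ exceed those in $J_2$ by $(\lambda+o(1))/\sqrt N$. It is thus a step of (1) with $T=N+1$.

By (12) and (14), all gaps are at least a positive absolute constant times $\delta\,3^{-K}$. This exceeds $4^{-K}$ for large $\kappa$. ∎

## B Proof of Theorem 1

Write $f=F-F^\star$ and $B=B_\star(\Delta,\epsilon)$. We may assume that $B<\infty$ and $2\epsilon\Delta<f(x^0)\le\Delta$, in which case $B>0$.

From every $x$ with $f(x)\le\Delta$, some plan of cost at most $B$ reaches $f\le\epsilon\Delta$. Lemma 1 therefore gives
$$E(x)\ge\frac{f(x)-\epsilon\Delta}{4B}.\tag{15}$$
CAT decreases $f$, so (15) holds at all its iterates. With $h^i=f(x^i)-\epsilon\Delta$ and $C_i=C(T^i)$, we get, whenever $h^i>0$,
$$h^{i+1}\le h^i-C_iE(x^i)\le h^i e^{-C_i/(4B)}.$$

Let $k$ be any index with $f(x^k)>2\epsilon\Delta$. Then $h^k>\epsilon\Delta$ and $h^0\le\Delta$, so
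$$\sum_{i<k}C_i\le4B\ln(1/\epsilon).$$
Moreover, $C_kE(x^k)\le f(x^k)$ by (2), while $E(x^k)\ge f(x^k)/(8B)$ by (15). Hence $C_k\le8B$. Since every step costs at least $C(1)$, there is a last such index $k$. Adding the two bounds for this index proves the theorem. ∎

**Sparsification with quantization.** Consider the quantized step of [1, Lemma 3], with $\operatorname{sign}(0)=1$. This step $s$ has $T$ non-zero entries of equal magnitude. It lowers $F$ by at least
$$\frac L2\|s\|^2=\frac{\|Q_T(\nabla F(x))\|_1^2}{2LT}.$$
Every vector $s$ of this form satisfies $\langle g,s\rangle\le\|Q_T(g)\|_1\|s\|/\sqrt T$ for all $g$. Replacing $\|Q_T(\cdot)\|^2$ by $\|Q_T(\cdot)\|_1^2/T$ in $E$ thus preserves both the inequality in (2) and the outer inequality in (6). Lemma 1 and Theorem 1 therefore also hold for quantized CAT, compared with the best sequence of levels for that method.

## C Proofs of Theorem 2 and Corollary 1

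### Proof of Theorem 2-1

Consider a step with $T=1$ from $x\ne0$. Let $y=y(x)$ and $g=x-y$. Let $j$ be the selected coordinate and $\sigma=|g_j|=\|g\|_\infty>0$. The step replaces $x_j$ by $y_j\ge0$. There are two cases.

- If $y_j=0$, the step sets a non-zero coordinate to zero.
- If $y_j>0$, we give the step a label $(j,k)$. For $j\ge1$ we take $k=j$. For $j=0$ we take the smallest $k\ge1$ with $y_k>0$. By (4), $g_0+g_k\ge q^k/n$. Since $g_j$ is one of these two terms and has the largest magnitude, $g_j=\sigma\ge q^k/(2n)$. So $x_j$ decreases by $\sigma$ and stays positive.

Thus every step moves a coordinate towards zero without crossing it. In particular, there are at most $d$ steps of the first kind.

To count the labelled steps we use the following observation. If each step in some family lowers the same coordinate by at least $\theta$ and leaves it in $(0,Z]$, then the family has at most $1+Z/\theta$ members.

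**Labelled steps with $\sigma>q^m$.** On $\Sigma$ we have $y_0\le q$ and $y_j\le q^j$ for $j\ge1$. The number of these steps is therefore at most
$$d+q^{-m}\Big(q+\sum_{j\ge1}q^j\Big)\le d+\frac n3.$$

**Labelled steps with $\sigma\le q^m$.** Let $\bar y$ be the value of $y(x)$ at the first such step. At that time $x_l\le\bar y_l+q^m$ for all $l\ge1$. This bound persists, since coordinates only move towards zero. At every step of the present type we thus have
$$y_l=x_l-g_l\le z_l:=\bar y_l+2q^m,\qquad\text{where}\quad\sum_{l=1}^mq^{-l}z_l\le1+\frac{16}7=\frac{23}7.$$
Put $Z_k=\sum_{l=k}^mz_l$. A step with label $(j,k)$ leaves $x_j$ in $(0,Z_k]$, both when $j=k$ and when $j=0$. Each label therefore occurs at most $1+2nq^{-k}Z_k$ times. There are two labels for each $k$, and
$$\sum_{k=1}^mq^{-k}Z_k=\sum_{l=1}^mz_l\sum_{k=1}^lq^{-k}\le\frac87\cdot\frac{23}7=\frac{184}{49}.$$
So there are at most $2m+\frac{736}{49}n$ such steps.

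Since $2d+2m=4m+2\le n/2$, the total number of steps from non-zero points is at most
$$2d+2m+\Big(\frac13+\frac{736}{49}\Big)n\le16n.\qquad∎$$

### Proof of Theorem 2-2

By Lemma 3, the gradients along the path from $p_1$ to $p_m$ have three non-zero entries. Any levels $T^i\ge3$ therefore reproduce gradient descent, and $x^{nl}=p_{l+1}$ for $l\le m-1$. For $l\le m-2$, the last statement of Lemma 3 gives $F(p_{l+1})=64^{-l}F(p_1)$. ∎

### Proof of Corollary 1

Suppose first that $C(1)=C(3)$. Use the function (3) with $m=\lfloor\log_{64}(1/\epsilon)\rfloor+1$, $n=8^m$ and $\Delta=F(p_1)$. On a gradient with exactly three non-zero entries, CAT selects $T\ge3$. Since $64^{-(m-2)}>2\epsilon$, Theorem 2 gives
$$B_{\rm CAT}(\Delta,2\epsilon)\ge(m-2)\,nC(1),\qquad B_1(\Delta,\epsilon)\le16\,nC(1).$$

Suppose next that $C(1)<C(3)$. Choose a unit vector $h\in\mathbb R^3$ with $h_1>h_2>h_3>0$ and $h_1^2>C(1)/C(3)$. Let $F(x)=\frac12\langle h,x\rangle^2$ and $L=\Delta=1$. The level $T=3$ reaches a minimizer in one step, so $B_3(\Delta,\epsilon)=C(3)$.

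CAT strictly prefers $T=1$ to $T=3$, so it never sends the third entry. Each of its steps therefore multiplies $\langle h,x\rangle$ by a factor of at least $h_3^2$. Hence
$$B_{\rm CAT}(\Delta,2\epsilon)\ge C(1)\,\frac{\ln(1/(2\epsilon))}{4\ln(1/h_3)}.$$
In both cases, the ratio is at least a constant times $\ln(1/\epsilon)$ for small $\epsilon$. ∎

## D Proof of Theorem 3

One period consists of $4K$ steps with $T=d$, followed by the list from Lemma 4. Its length is $O(\kappa)$. We show that it multiplies $F$ by at most $2^{-K}$ from every starting point. By homogeneity, we may assume $\|x^0\|_A=1$.

We use two facts. For fixed $S$, the map $x\mapsto x-P_SAx$ is linear and, by (2), does not increase $\|\cdot\|_A$. Also, $\|Ar\|_\infty\le\|r\|_A$ for every $r$, because the eigenvalues of $A$ are at most $1$.

After the $4K$ full steps,
$$x=\theta\bar x+r,\qquad r\perp v,\qquad\|r\|_A\le16^{-K}.$$
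Since $\|\bar x\|_A^2=(1+10\delta^2)/991$ and $\|\theta\bar x\|_A\le1$, we have $|\theta|\le32$.

If $|\theta|\le2^{-K}$, then already $\|x\|_A\le2\cdot2^{-K}$, and the remaining steps do not increase this norm.

Suppose instead that $|\theta|>2^{-K}$. We claim that the run selects the same index sets as the run in Lemma 4. Assume this holds up to some step. By linearity, the current gradient is $\theta$ times the gradient of that run, plus an error of at most $16^{-K}$ in each entry. If the current level is below $d$, then without the error the gap between kept and dropped magnitudes is at least
$$|\theta|\,4^{-K}>8^{-K}>2\cdot16^{-K}.$$
So the same set is selected again, and the claim follows by induction. At the end of the period,
$$\|x\|_A\le32\cdot2^{-K}+16^{-K}\le33\cdot2^{-K}.$$

In both cases, one period multiplies $F$ by at most $33^2\,4^{-K}$, which is at most $2^{-K}$ for large $\kappa$. Hence $1+\log_2(1/\epsilon)/K$ periods suffice. They contain $O(\kappa+\ln(1/\epsilon))$ iterations, and $F$ does not increase afterwards.

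Finally, gradient descent from $v$ satisfies $F(x^k)=(1-1/\kappa)^{2k}F(x^0)$. The lower bound follows from $-\ln(1-1/\kappa)\le1/(\kappa-1)$. ∎
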